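\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\begin{document}

\title[Unbounded trajectories of quantized linear systems]{Unbounded trajectories of almost every quantized linear system, in any dimension: persistent left invertibility and white round-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider systems $x^+=Ax+u$, $y=\lfloor Cx\rfloor$, with a finite input alphabet and any number of states and outputs. Such a system is called persistently left invertible with gap $T$ if, along unbounded trajectories, inputs that differ at least once in every $T$ steps always give outputs that differ on a fixed positive fraction of the instants. For almost every pair $(A,C)$ with $A$ unstable, and for every alphabet, we prove that this holds if and only if $\Lambda\rho_T<1$. Here $\Lambda$ is the Mahler measure of the characteristic polynomial of $A$, and $\rho_T$ is the decay rate of the probability that a randomly shifted quantizer confuses two such inputs. We also prove that, for almost every matrix $A$, the round-off errors along \emph{every} unbounded integer orbit of $m\mapsto\lfloor Am\rfloor$ are asymptotically independent and uniform. Both results come from a counting counterpart of Kronecker's theorem.
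\end{abstract}

\maketitle

\section{Introduction}

A system is left invertible when its output determines its input. For a linear system observed through a uniform quantizer this is partly a question of number theory, since it depends on the position of the free response $CA^n\xi$ modulo $1$.

Dubbini, Monge and Bicchi \cite{DMB} studied inversion with bounded delay in dimension $1$. For a transcendental gain, Kronecker's theorem lets the free response imitate any finite pattern modulo $1$. The problem then reduces to left D-invertibility, a condition on distances between states. Algebraic gains are treated through the Mahler measure in \cite{DMB,DM}, and the reduction is extended in \cite{DPB} to matrices with algebraically independent entries.

On an infinite horizon Kronecker's theorem no longer applies, because one initial state has to serve for all times. Metric theorems such as those of Koksma \cite{Kok} and Franklin \cite{Fra} do not apply either: their exceptional set depends on the initial state, while invertibility concerns all initial states at once. The same obstacle appears in the white noise model of round-off, which goes back to Bennett \cite{Ben}. Vladimirov \cite{Vla} justified that model for linear systems on $\Z^d$ by averaging over the initial state, which gives no information on a given orbit. A weak form of the statement for all orbits, in dimension $1$, appears as a hypothesis in \cite{Sch}.

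This paper removes the obstacle for unbounded trajectories of almost every system, in every dimension. Stable modes, complex modes and different rates of expansion are all allowed. Let $\Lambda$ be the product of the moduli of the unstable eigenvalues of $A$, the quantity that also governs the data rate theorem \cite{TM}. There are two main results.
\begin{itemize}
\item For almost every $A$, the round-off errors along every unbounded integer orbit of $m\mapsto\lfloor Am\rfloor$ have the statistics of independent uniform variables (Theorem \ref{th_white}).
\item For almost every $(A,C)$ with $A$ unstable, input differences recurring with gap at most $T$ are visible on a fixed positive fraction of the outputs, for all unbounded trajectories, if and only if $\Lambda\rho_T<1$ (Theorem \ref{th_main}). The number $\rho_T$ is defined by volumes and involves no arithmetic.
\end{itemize}

The main tool is a bound, with the expected exponential rate, on the number of free responses that obey given constraints modulo $1$ (Theorem \ref{th_count}). Several ideas are borrowed. Counting the integer parts of a geometric sequence, with the ratio as a free parameter, is the method of Pisot, Erd\H os and Kahane \cite{Pis,Erd,Kah}. It loses a constant factor at each step, and no such loss can be afforded here. Playing exponential separation against the smoothing of $L^q$ norms is the scheme of Hochman \cite{Hoc} and Shmerkin \cite{Shm} for self-similar measures. Lemma \ref{lem_flat} is a version, for non-conformal maps, of Khalil's flattening theorem \cite{Kha}, and it uses the central limit theorem in the spirit of \cite{Hoc}. The use of Wronskians is suggested by the subspace designs of \cite{GK}. The rounding construction in Theorem \ref{th_main} is a block form of Tijdeman's \cite{Tij}.

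Section 2 states the problem, and Section 3 supplies the number theory. Section 4 proves the counting theorem and then the two main results. Section 5 computes the threshold in a scalar case. Conclusions and a list of notations are in Sections 6 and 7.

\section{Statement of the problem}

Let $A\in\R^{d\times d}$, $C\in\R^{p\times d}$, and let $\mathcal U\subset\R^d$ be a finite set with at least two elements. We consider
\begin{equation}\label{sys}
x(n+1)=Ax(n)+u(n),\qquad y(n)=\lfloor Cx(n)\rfloor,\qquad u(n)\in\mathcal U,\quad n\ge0,
\end{equation}
with the integer part taken componentwise. An input matrix can be absorbed in $\mathcal U$, and the rate of the quantizer in $C$. The \emph{cells} are the integer translates of $[0,1)^p$. We write $\T=\R/\Z$, and $|S|$ for the Lebesgue or Haar measure of a set $S$.

We call $A$ \emph{unstable} if it has an eigenvalue of modulus greater than $1$. Suppose that this is so, and that no eigenvalue has modulus $1$. Let $\R^d=E^s\oplus E^u$ be the splitting into stable and unstable subspaces, with projections $\Pi_s,\Pi_u$. Put
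\[\Lambda=|\det A|_{E^u}|,\]
and let $\alpha>1$ be the least modulus of an unstable eigenvalue. For a bounded two-sided input $u$, the state equation has the bounded solution
\[\bar x_n(u)=\sum_{k\ge1}A^{k-1}\Pi_su(n-k)-\sum_{k\ge0}A^{-k-1}\Pi_uu(n+k).\]
After extending its input to negative times, we can write any trajectory as
\begin{equation}\label{split}
x(n)=A^n\xi+\bar x_n(u)+o(1),\qquad \xi\in E^u.
\end{equation}
The trajectory is unbounded if and only if $\xi\ne0$. For a given input, this excludes only a proper affine subspace of initial states.

\begin{Definition}\label{def_pli}
Two input strings are $T$-persistently different if they differ at least once in every $T$ consecutive instants. System \eqref{sys} is persistently left invertible with gap $T$, or PLI$(T)$, if there is $\delta>0$ with the following property: for any two unbounded trajectories with $T$-persistently different inputs, the set $\{n:y(n)\ne y'(n)\}$ has lower density at least $\delta$. $\diamondsuit$
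\end{Definition}

Such inputs therefore remain distinguishable when a small fraction of the outputs is corrupted. The notion is akin to the absence of catastrophic error propagation in \cite{MS}.

\begin{Definition}\label{def_rho}
Let $Y_N\subset(\T^p)^N$ be the set of $(\theta_0,\dots,\theta_{N-1})$ for which there are two-sided, $T$-persistently different inputs $u,u'$ such that, for each $0\le n<N$, the points
\[\theta_n+C\bar x_n(u),\qquad \theta_n+C\bar x_n(u')\]
lie in the closure of a common cell. The ambiguity rate is $\rho_T=\inf_N|Y_N|^{1/N}$. $\diamondsuit$
\end{Definition}

\begin{Remark}
The sets $Y_N$ are compact and $Y_{M+N}\subset Y_M\times Y_N$, so the infimum is a limit. A test on distances, such as left D-invertibility, only asks whether ambiguous strings exist. The number $\rho_T$ measures how rare they are under a random shift of the quantizer. $\diamondsuit$
\end{Remark}

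\begin{Problem}
Decide from $\rho_T$ whether system \eqref{sys} is PLI$(T)$. $\diamondsuit$
\end{Problem}

\section{Mathematical background}

We use three known facts.
\begin{enumerate}
\item[(F1)] \emph{Lindeberg's theorem.} Let $X_1,\dots,X_{2h}$ be independent centred vectors of norm at most $\sqrt r$, in dimension at most $r$. Let $\zeta=h^{-1/2}\sum X_i$, and let $\Gamma$ be a centred Gaussian vector with the same covariance. Then $\E f(\zeta)-\E f(\Gamma)\to0$ as $h\to\infty$, uniformly over the $X_i$ and over all $f$ with values in $[0,1]$ and a given Lipschitz constant.
\item[(F2)] \emph{Concentration} \cite{Tal}. In a product of $L$ probability spaces, the points at Hamming distance at least $t$ from a set $S$ have measure at most $e^{-t^2/L}/|S|$.
\item[(F3)] \emph{Nullstellensatz} \cite{Lang}. In the ring of complex polynomials in countably many variables, a polynomial that vanishes on the zero set of an ideal has a power in that ideal.
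\end{enumerate}

An \emph{expanding pair} $(G,P)$ consists of linear maps $G:V\to V$ and $P:V\to\R^D$, where $V$ is a real vector space of finite dimension $r\ge1$ and all eigenvalues of $G$ have modulus greater than $1$. We put
\[\pi_Nv=(Pv,PGv,\dots,PG^{N-1}v)\in\R^{DN}.\]
This vector is read modulo $1$ when it is added to a point of a torus.

\begin{Definition}\label{def_sep}
The pair $(G,P)$ is separated if for every $H$ there are $R,K$ such that, for all large $N$ and every unit vector $v\in V$, at most $K$ vectors $g\in\Z^{DN}$ satisfy
\[\|g\|_\infty\le H,\qquad |g\cdot\pi_Nv|<R^{-N}.\quad\diamondsuit\]
\end{Definition}

This replaces the linear independence in Kronecker's theorem. It does not depend on the norm. It passes to invariant subspaces, and from $(G,P)$ to $(G^\ell,\pi_\ell)$.

Fix finitely many fields $\K_i\in\{\R,\mathbb C\}$. Given $\lambda_i\in\K_i$ with $|\lambda_i|>1$, and $c_i\in\K_i^p$, consider the responses
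\begin{equation}\label{modes}
\sum_i\re(\xi_i\lambda_i^nc_i),\qquad \xi_i\in\K_i.
\end{equation}
Their variations with respect to $\xi$ and $\lambda$ are described by the \emph{doubled pair} on $V=\bigoplus_i\K_i^2$:
\[G(t_i,s_i)_i=\big(\lambda_i(t_i+s_i),\lambda_is_i\big)_i,\qquad PG^n(t,s)=\sum_i\re\big((t_i+ns_i)\lambda_i^nc_i\big).\]

\begin{Proposition}\label{prop_sep}
The doubled pair is separated for almost every $(\lambda,c)$.
\end{Proposition}

\begin{proof}
Fix an integer $H$ and a compact box $\Omega$ of parameters on which all $|\lambda_i|\ge\alpha_0>1$. Let $z_1,\dots,z_{r/2}$ list the $\lambda_i$, together with the conjugates of those for which $\K_i=\mathbb C$. The letter $K$ denotes constants independent of $N$.

Consider families of functions $F$ on $\Omega$, each function carrying an index $N$. Call a family \emph{large} if for every $B$ there is $R$ such that all its members satisfy $|\{|F|<R^{-N}\}|\le B^{-N}$. A product of two large families is large. So is a family that dominates $K^{-N}$ times a large one.

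\emph{(a) Real polynomials $F$ of degree $O(N)$ form a large family if, for a fixed $k$, the functions $\max_{|\sigma|\le k}|\partial^\sigma F|$ do.} Integration along lines shows that
\[\big|\{|F|<\delta\tau,\ |\partial_iF|\ge\delta\}\big|=O(N\tau),\]
since a nonconstant polynomial in one variable takes each value at most $\deg F$ times. Let $\tau<1$. Suppose that at some point $|F|<\delta\tau^k$, while a derivative of order at most $k$ has modulus at least $\delta$. Then some derivative $F_1$, of order $j<k$, satisfies $|F_1|<\delta\tau^{k-j}$ and $|\partial_iF_1|\ge\delta\tau^{k-j-1}$ for some $i$. Such points have measure $O(N\tau)$. Take $\delta$ and $\tau$ exponentially small.

In (b) and (c), $f=(f_1,\dots,f_r)$ ranges over the linearly independent tuples of integer polynomials of degree less than $N$ and height at most $H$.

\emph{(b) The Wronskians $\mathrm{Wr}_f(z_\nu)$ form a large family.} At most $r$ rounds of integer elimination make the degrees $n_1,\dots,n_r$ distinct. The heights stay bounded, and the Wronskian is multiplied by a bounded nonzero integer. The Wronskian of monomials of degrees $k_1,\dots,k_r$ is
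\[\prod_{i<j}(k_j-k_i)\,z^{\sum k_i-\binom r2}.\]
If $k_i\le n_i$ and $\sum(n_i-k_i)=m$, then $|k_j-k_i|\le(1+m)|n_j-n_i|$. Hence the leading coefficient $w$ of $\mathrm{Wr}_f$ is a nonzero integer, and the coefficient $m$ places below it is at most $K(1+m)^K|w|$ in modulus. By Jensen's formula for the reversed polynomial, at most $K$ roots have modulus at least $(1+\alpha_0)/2$. If $z_\nu$ is at distance at least $\delta\le1$ from these roots, factorization gives $|\mathrm{Wr}_f(z_\nu)|\ge K^{-N}\delta^K$. This proves (b).

\emph{(c) The determinants $\Delta_f=\det\big(f(z_1),f'(z_1),\dots,f(z_{r/2}),f'(z_{r/2})\big)$ form a large family.} First take formal curves $\gamma_\nu\in\mathbb C[[w_\nu]]^r$, each with linearly independent components. We claim that
\[\det(\gamma_1,\gamma_1',\dots,\gamma_{r/2},\gamma_{r/2}')\ne0.\]
Let $\mathbb F$ be the field of fractions of $\mathbb C[[w_1,\dots,w_{\nu-1}]]$. There are two independent linear forms over $\mathbb F$ that vanish on the columns preceding $\gamma_\nu$. They send $\gamma_\nu$ to two series in $\mathbb F[[w_\nu]]$ that are independent over $\mathbb F$, and so have a nonzero Wronskian. Thus each pair $\gamma_\nu,\gamma_\nu'$ raises the rank by two, which proves the claim.

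Regard the Taylor coefficients of the curves as variables. By the claim and (F3), a power of $\prod_\nu\mathrm{Wr}_{\gamma_\nu}(0)$ is a polynomial combination of finitely many Taylor coefficients of the determinant. Substituting $\gamma_\nu(w)=f(z_\nu+w)$ gives
\[\prod_\nu|\mathrm{Wr}_f(z_\nu)|^{e}\le K^N\max_{|\sigma|\le k}|\partial^\sigma\Delta_f|,\]
with $e,k$ depending only on $r$. On $\Omega$, the function $\Delta_f$ is a constant times a real polynomial, and its derivatives in the $z_\nu$ are combinations of real partial derivatives. Now (a) and (b) give (c).

\emph{(d) Conclusion.} View $g\in\Z^{pN}$ as the vector polynomial $\sum g_nz^n$. Then
\[g\cdot\pi_N(t,s)=\sum_i\re\big(t_i\,c_i\cdot g(\lambda_i)+s_i\lambda_i\,c_i\cdot g'(\lambda_i)\big).\]
Take $r$ such vectors, of height at most $H$, whose $a$-th components form an independent tuple $f$ for some $a$. Let $F(\lambda,c)$ be the determinant of the corresponding $r$ linear forms on $V$. It has degree at most $r$ in $c$. When every $c_i$ is the $a$-th basis vector, it equals $\Delta_f\prod z_\nu$ times a fixed nonzero constant. By Taylor's formula in $c$, at every point of $\Omega$ some derivative of $F$ of order at most $r$ has modulus at least $|\Delta_f|/K$. So the determinants $F$ form a large family. At most $(2H+1)^{prN}$ of them have index $N$. By the Borel--Cantelli lemma there is $R_0$ such that, almost everywhere, they all have modulus at least $R_0^{-N}$ for large $N$.

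Suppose that more than $(2H+1)^{pr}$ vectors $g$ satisfy the inequalities of Definition \ref{def_sep}. They span a space of dimension greater than $pr$, so $r$ of them have independent $a$-th components for some $a$. Their linear forms have norm at most $K^N$, and are smaller than $R^{-N}$ on a common unit vector. Their determinant is therefore at most $K^NR^{-N}$, which is impossible for $R>KR_0$.
\end{proof}

\section{PLI and round-off: the counting approach}

\subsection{Flattening}

Let $(G,P)$ be an expanding pair and $J=|\det G|$. Give $V$ a Euclidean norm with $\|G^{-1}\|<1$. In each subspace $W$ fix an orthonormal basis, with its lattice $\Z_W$ and its half-open unit cube $Q_W$. Let $J_N(W)$ be the Jacobian of $G^N$ on $W$. All singular values exceed $1$, so $1\le J_N(W)\le J^N$.

Fix $W\ne0$ and positive integers $L,n$. Put $M=nL$ and $W_j=G^{jL}W$. A point $v=v_0\in Q_W$ has \emph{digits} $b_j$, defined by
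\[G^Lv_j=b_j+v_{j+1},\qquad b_j\in\Z_{W_{j+1}},\quad v_{j+1}\in Q_{W_{j+1}}.\]
For $0\le j<n$, the string $(b_0,\dots,b_{j-1})$ is the \emph{node} of $v$ at level $j$. It determines $G^{jL}v-v_j$. A \emph{strip} in $W_{j+1}$ is the closed $(r+1)$-neighbourhood of an affine hyperplane of $W_{j+1}$. Given $\eta>0$ and a probability $\PP$ on $Q_W$, a node is \emph{thin} if, conditionally on it, the next digit lies in some fixed strip with probability greater than $1-\eta$.

\begin{Lemma}\label{lem_flat}
Given $L$ and $\epsilon,\eta\in(0,1)$, there are $h$ and $K$ such that the following holds for all $W,n,\PP$. Let $E_0$ be the set of points with at most $2\epsilon n$ thin nodes. Let $v^1,\dots,v^{2h}$ be independent with law $\PP$, and let $\Sigma=\sum(-1)^iv^i$. Then
\[\Pr\big(v^1,\dots,v^{2h}\in E_0,\ |G^M\Sigma|\le1\big)\le K\,J^{5\epsilon M}/J_M(W).\]
\end{Lemma}

\begin{proof}
We choose a large integer $m$ first, and $h$ afterwards. We may assume $n\ge m$. Let $\mathcal F_j$ be generated by the first $j$ digits of all the copies, and put
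\[y_j=h^{-1/2}G^{jL}\E[\Sigma|\mathcal F_j],\qquad X_i=G^{jL}\big(\E[v^i|\mathcal F_{j+m}]-\E[v^i|\mathcal F_j]\big).\]
Then $y_{j+m}=G^{mL}(y_j+\zeta)$, where $\zeta=h^{-1/2}\sum(-1)^iX_i$. Given $\mathcal F_j$, the $X_i$ are independent, centred, and bounded by $\sqrt r$. Take $m$ so that $\|G^{-mL}\|\le1/2$. Hoeffding's inequality gives
\begin{equation}\label{hoef}
\E[e^{-|y_{j+m}|}|\mathcal F_j]\le e^{-2|y_j|}\,\E[e^{2|\zeta|}|\mathcal F_j]\le K_0e^{-2|y_j|},
\end{equation}
with $K_0$ depending only on $r$.

Suppose that the node of $v^i$ at level $j$ is not thin. Up to an $\mathcal F_j$-measurable translation, $G^LX_i$ is within $\sqrt r$ of the digit $b_j$ of $v^i$. Its component in any direction of $W_{j+1}$ therefore has modulus at least $1$ with probability at least $\eta$. Call $j$ \emph{mixing} if at least $h$ copies have a node at level $j$ that is not thin. For mixing $j$, the conditional covariance of $\zeta$ on $W_j$ lies between $\eta\|G^L\|^{-2}I$ and $2rI$. The Gaussian vector $\Gamma$ with this covariance has density at most $K_1e^{-|x|}$. Hence, for $y\in W_j$,
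\[\E e^{-|G^{mL}(y+\Gamma)|}\le\frac{K_1e^{-|y|}}{J_{mL}(W_j)}\int_{W_{j+m}}e^{-|x|/2}dx\le\frac{K_2e^{-|y|}}{J_{mL}(W_j)},\]
where $K_1,K_2$ do not depend on $m$ or $h$. Fix $m$ so that also $K_0+K_2+1\le J^{\epsilon mL}$. By (F1), we can fix $h$ so that replacing $\Gamma$ by $\zeta$ costs at most $J^{-2mL}$.

Put $\Delta_j=J_{mL}(W_j)$ if $j$ is mixing, and $\Delta_j=1$ otherwise. Then
\begin{equation}\label{drift}
\E[e^{-|y_{j+m}|}|\mathcal F_j]\le J^{\epsilon mL}\Delta_j^{-1}e^{-|y_j|}.
\end{equation}
This follows from the Gaussian estimate if $j$ is mixing and $e^{-|y_j|}\ge J^{-mL}$, and from \eqref{hoef} otherwise.

On the event in the statement, at most $4\epsilon n$ indices are not mixing. Some residue class modulo $m$ therefore contains at most $4\epsilon n/m$ of them. Fix a class, and let $j_1$ be its last element not exceeding $n$. Iterating \eqref{drift} along the class gives
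\[\E\Big[e^{-|y_{j_1}|}\prod_{j<j_1}\Delta_j\Big]\le J^{\epsilon M},\]
the product being over the class. If the event occurs and this class has the stated property, then the product is at least $J_M(W)J^{-2mL-4\epsilon M}$, and $|y_{j_1}|\le1+2h\sqrt r$. Apply Markov's inequality and sum over the $m$ classes.
\end{proof}

\subsection{Counting free responses}

A \emph{weight} is an upper semicontinuous function $\phi:\T^D\to[0,1]$. For $\theta\in(\T^D)^N$ put $\Phi_N(\theta)=\prod_{j<N}\phi(\theta_j)$. The next theorem says that, among about $J^N$ distinguishable responses, the weighted count never exceeds its average exponentially, as long as that average is at least $1$.

\begin{Theorem}\label{th_count}
Let $(G,P)$ be separated, let $\phi$ be a weight, and let $Q\subset V$ be a ball. Then
\[\limsup_{N\to\infty}\Big(\sup_\theta J^N\int_Q\Phi_N(\theta+\pi_Nv)\,dv\Big)^{1/N}\le\beta_0:=\max\Big\{1,\ J\int\phi\Big\}.\]
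\end{Theorem}

\begin{proof}
\emph{Step 1: reductions.} For any $\epsilon>0$ we have $\phi\le(1+\epsilon)\phi_1$ for a trigonometric polynomial $\phi_1$ with $0<\phi_1\le1$ and $\int\phi_1\le\int\phi+\epsilon$. It can be taken from a fixed countable family. So we assume that $\phi$ is such a polynomial, of degree at most $H$ in each variable. Since $\log\phi$ is Lipschitz and $\|G^{-1}\|<1$,
\begin{equation}\label{dist}
\Phi_N(\theta+\pi_NG^{-N}v)\le e^{K|v|}\Phi_N(\theta)
\end{equation}
for all $N,\theta,v$. Define
\[Z_N^W(\theta)=J_N(W)\int_{Q_W}\Phi_N(\theta+\pi_Nv)\,dv,\qquad z_N(k,q)=\sup_{\dim W=k}\|Z_N^W\|_{L^q(d\theta)}.\]
Constants implied by $\lesssim$ will not depend on subspaces, on $\theta$, or on $L,M,N$, until Step 4 allows dependence on $L$.

A translation of $v$ amounts to a translation of $\theta$. So if the indicator of $Q_W$ is replaced by that of a fixed ball, or by a fixed radial Schwartz function, the $L^q$ norm of the integral is still $\lesssim\|Z_N^W\|_q$. In particular, choose a radial Schwartz function $\psi\ge0$ that is at least $1$ on $Q_W$ and has Fourier transform supported in the unit ball. Let $\widetilde Z_N^W\ge Z_N^W$ be the corresponding integral. It is a trigonometric polynomial. Its frequencies $g$ satisfy $\|g\|_\infty\le H$, and the linear form $\omega_g(v)=g\cdot\pi_Nv$ has norm at most $1$ on $W$.

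We prove by induction on $k$ that
\begin{equation}\label{ind}
\limsup_N z_N(k,\infty)^{1/N}\le\beta_0.
\end{equation}
The case $k=r$ is the theorem. The case $k=0$ holds because $\Phi_N\le1$. Let $k\ge1$ and assume \eqref{ind} for $k-1$. For an integer $q$, the function $(\widetilde Z_N^W)^q$ has at most $(2Hq+1)^{DN}$ Fourier coefficients, each bounded by its mean. Hence
\[z_N(k,\infty)\lesssim(2Hq+1)^{DN/q}z_N(k,q).\]
It is therefore enough to prove that $\limsup z_N(k,q)^{1/N}\le\beta_0$ for $q=1,2,4,\dots$. For $q=1$ this is Fubini's theorem. Let $q\ge2$ and assume the bound for $q/2$.

\emph{Step 2: a product inequality.} Let $\dim W=k$ and $W'=G^MW$. Let $\mu_\theta$ be the measure on $Q_W$ with density $J_M(W)\Phi_M(\theta+\pi_Mv)$. Its mass is $Z_M^W(\theta)$. For a set $E\subset Q_W$, possibly depending on $\theta$, put
\[U_E(\theta,\theta')=\int_E\widetilde Z_N^{W'}(\theta'+\pi_NG^Mv)\,d\mu_\theta(v).\]
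In the integral defining $Z_{M+N}^W$, replace $v$ by $v+G^{-M}v'$, enlarge the domain to the ball of radius $2\sqrt r$, and average over $v'\in Q_{W'}$. By \eqref{dist}, and by covering the ball with translates of $Q_W$, we get the first of the inequalities
\begin{equation}\label{prod}
\|Z_{M+N}^W\|_q\lesssim\|U_{Q_W}\|_q,\qquad \|U_E\|_q\lesssim\|\mu_\theta(E)\|_q\,z_N(k,q).
\end{equation}
The second is Minkowski's inequality in $\theta'$. Writing $z_N=z_N(k,q)$, we obtain $z_{M+N}\lesssim z_Mz_N$. So $\beta=\lim z_N^{1/N}$ exists.

Suppose that $\beta>\beta_0$, and fix $\gamma\in(\beta_0,\beta)$. Take $R$ from Definition \ref{def_sep} for the height $Hq$, and an integer $R_1\ge1$ with $\|G^{-1}\|^{R_1}<1/R$. Fix $\epsilon\in(0,1)$ with
\begin{equation}\label{eps}
J^{6\epsilon R_1}\beta_0<\beta,
\end{equation}
and put $\eta=4^{-1/\epsilon}$. The integer $L$ is fixed in Step 3. Afterwards $N$ tends to infinity through multiples of $L$, and $M=R_1N=nL$.

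Apply the definitions of Section 4.1 to $\PP=\mu_\theta/Z_M^W(\theta)$. At each thin node choose a strip that witnesses thinness. Only finitely many sets of digits are involved, so the choice can be made measurable in $\theta$. The cube $Q_W$ is covered by three sets:
\begin{itemize}
\item the set $E_0$ of Lemma \ref{lem_flat};
\item the set $E_1$ of points whose next digit is outside the chosen strip at $\epsilon n$ or more thin nodes;
\item the set $E_2$ of points whose next digit is inside the chosen strip at $\epsilon n$ or more thin nodes.
\end{itemize}

\emph{Step 3: the sets $E_1$ and $E_2$.} A union bound over sets of levels gives
\[\PP(E_1)\le2^n\eta^{\epsilon n}=2^{-n}.\]
For each possible value $b$ of the digit $b_j$, and $\vartheta\in\T^{DL}$, put
\[w_j(\vartheta,b)=\sup\{\Phi_L(\vartheta+\pi_LG^{-L}y):y\in b+Q_{W_{j+1}}\}.\]
By \eqref{dist}, the supremum is comparable to the integral over the same cube. These cubes are disjoint, and $G^{-L}$ maps them into the ball of radius $2\sqrt r$. Therefore
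\[\Big\|\sum_bw_j\Big\|_q\le Kz_L,\qquad\Big\|\sum_bw_j\Big\|_1\le K\beta_0^L,\qquad\sum_{b\in S}w_j\le Kz_L(k-1,\infty)\]
for every strip $S$, with $K$ independent of $L$. For the last bound, slice the integral by hyperplanes parallel to the strip. For large $L$, the last two bounds are at most $\gamma^L$, and $\gamma^L\le Kz_L$.

Fix $I\subset\{0,\dots,n-1\}$ with at least $\epsilon n$ elements. Put $F_n=1$ and, going backwards,
\[F_j(\vartheta,\theta'')=\max_S\sum_{b\in S}w_j(\vartheta,b)\,F_{j+1}(\theta''+\pi_{(n-j-1)L}b).\]
Here $S$ ranges over all strips if $j\in I$, and is the whole space otherwise. Split the integral according to successive digits. This shows that $F_0(\theta)$ bounds the $\mu_\theta$-measure of the points which, at every level in $I$, have a thin node and a digit in its strip. For $j\notin I$, Minkowski's inequality gives $\|F_j\|_q\le Kz_L\|F_{j+1}\|_q$. For $j\in I$, H\"older's inequality gives
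\[F_j^q\le\gamma^{L(q-1)}\sum_bw_j(\vartheta,b)F_{j+1}(\theta''+\pi_{(n-j-1)L}b)^q,\]
so that $\|F_j\|_q\le\gamma^L\|F_{j+1}\|_q$. Summing over $I$,
\[\|\mu_\theta(E_2)\|_q\le\big(2\gamma^{\epsilon L}(Kz_L)^{1-\epsilon}\big)^n=:\beta_1^M.\]
We fix $L$ so large that $\beta_1<\beta$.

\emph{Step 4: the set $E_0$.} Let $F=(\widetilde Z_N^{W'})^{q/2}$. Its frequencies satisfy $\|g\|_\infty\le Hq/2$, and $|\omega_g|\le q$ on $W'$. For a linear form $\chi$ on $W$ put $f(\chi)=\int_{E_0}e^{2\pi i\chi(v)}d\PP(v)$, and let $\chi_g=\omega_g\circ G^M$. By the inequality of Jensen and the identity of Parseval,
\begin{equation}\label{pars}
\int U_{E_0}^q\,d\theta'\le Z_M^W(\theta)^q\sum_g|\widehat F(g)|^2|f(\chi_g)|^2.
\end{equation}
Take $h$ from Lemma \ref{lem_flat} and put $\tau=J^{-\epsilon M/(2h+r)}$. Let $\mathcal N$ be the number of frequencies of $F$ with $|f(\chi_g)|\ge\tau$.

The function $f$ is $2\pi\sqrt r$-Lipschitz. So $|f|\ge\tau/2$ on the ball of radius $\tau/(4\pi\sqrt r)$ around each such $\chi_g$. If the balls of $g$ and $g'$ meet, then every unit vector $v\in W'$ satisfies
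\[|\omega_{g-g'}(v)|\le\|G^{-1}\|^M<R^{-N}.\]
By separation, the balls have bounded overlap. They consist of forms $\omega\circ G^M$ with $|\omega|\le q+1$ on $W'$. Consequently
\[\mathcal N\tau^{2h+r}\lesssim J_M(W)\int_{|\omega|\le q+1}|f(\omega\circ G^M)|^{2h}d\omega.\]
Majorize the indicator of this ball by a nonnegative Schwartz function with Fourier transform supported in the unit ball, and expand the power. The integral is then bounded by a constant times the probability in Lemma \ref{lem_flat}. Hence $\mathcal N\lesssim J^{6\epsilon M}$. The sum in \eqref{pars} is at most $\mathcal N\|F\|_1^2+\tau^2\|F\|_2^2$, so
\[\|U_{E_0}\|_q\lesssim z_M\big(J^{6\epsilon M}z_N(k,q/2)+\tau^{2/q}z_N\big).\]

\emph{Step 5.} Add the three contributions in \eqref{prod} and take the supremum over $W$:
\[z_{M+N}\lesssim z_M\,J^{6\epsilon M}z_N(k,q/2)+(\tau^{2/q}+2^{-n})z_Mz_N+\beta_1^Mz_N.\]
By \eqref{eps} and the bound for $q/2$, every term on the right is exponentially smaller than $\beta^{M+N}$. This contradicts the definition of $\beta$.
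\end{proof}

\subsection{All initial states at once}

We return to the pair $(A,C)$. For $\xi\in E^u$, the $k$-th \emph{block} of length $\ell$ of the free response is
\[X_k^\ell(\xi)=(CA^n\xi)_{k\ell\le n<(k+1)\ell}\in\T^{p\ell}.\]

\begin{Definition}\label{def_typ}
A pair $(A,C)$ is typical if it is observable, $A$ is unstable with no eigenvalue of modulus $1$, the restriction of $(A,C)$ to $E^u$ is separated, and
\begin{equation}\label{master}
\limsup_{N\to\infty}\Big(\prod_{k<N}\phi\big(X_k^\ell(\xi)\big)\Big)^{1/N}\le\max\Big\{\alpha^{-\ell},\ \Lambda^\ell\int\phi\Big\}
\end{equation}
for every nonzero $\xi\in E^u$, every $\ell$, and every weight $\phi$ on $\T^{p\ell}$. $\diamondsuit$
\end{Definition}

\begin{Theorem}\label{th_typ}
Almost every pair $(A,C)$ with $A$ unstable is typical. For almost every unstable $A$, the pair $(A,I)$ is typical.
\end{Theorem}

\begin{proof}
Consider first the responses \eqref{modes}, and put $\Lambda(\lambda)=\prod|\lambda_i|^{\dim_\R\K_i}$. We claim that, for almost every $(\lambda,c)$ and all $\xi$ with no zero component, the upper limit in \eqref{master} is at most
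\begin{equation}\label{claim}
\Lambda(\lambda)^{-\ell}\max\Big\{1,\ \Lambda(\lambda)^{2\ell}\int\phi\Big\}.
\end{equation}
By Step 1 above, it suffices to treat one $\ell$ and one positive trigonometric polynomial $\phi\le1$. Fix $c$, and a point $\lambda^0$ at which the doubled pair is separated. Let $(G,P)$ denote that pair with time grouped in blocks of length $\ell$, so that $J=\Lambda(\lambda^0)^{2\ell}$. Fix $\beta>\beta_0$. We choose a large integer $m$, and then a small neighbourhood $\mathcal O$ of $\lambda^0$. Let $\xi$ range over a compact set $\Xi$ of vectors with no zero component.

To $(\xi,\lambda)\in\Xi\times\mathcal O$ attach the points
\[y_j=(\xi_i\lambda_i^{jm\ell},\ \xi_i\lambda_i^{jm\ell+1})_i\in V,\]
and the \emph{chain} of their integer parts $a_j=\lfloor y_j\rfloor$, taken in real coordinates. Let $w_j(a,a')$ be the supremum of $\prod_{jm\le k<(j+1)m}\phi(X_k^\ell)$ over the parameters with $a_j=a$ and $a_{j+1}=a'$, or $0$ if there are none. We show that, for all large $j$ and all $a$,
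\begin{equation}\label{succ}
\sum_{a'}w_j(a,a')\le\beta^m.
\end{equation}

If $(x,x')$ are two consecutive terms of a geometric sequence, the term $n$ steps after $x$ is $x^{1-n}(x')^n$. The differential of this function depends only on $x'/x$. At the ratio $\lambda_i^0$, it sends an increment $(e,e')$ to $(t+ns)(\lambda_i^0)^n$, where
\[(t,s)=\iota(e,e'):=(e,\ e'/\lambda_i^0-e).\]
Fix a reference parameter with $a_j=a$, and mark its data by a star. For any other parameter with $a_j=a$, the vector $v=\iota(y_j-y_j^*)$ is bounded. Along the segment from $y_j^*$ to $y_j$, the ratios are as close to $\lambda^0$ as we wish, provided $\mathcal O$ is small and $j$ is large. Hence the next $m$ blocks are as close as we wish to $\theta^*+\pi_mv$, where $\theta^*$ denotes the reference blocks. We can thus ensure that
\[\prod_{jm\le k<(j+1)m}\phi(X_k^\ell)\le2\Phi_m(\theta^*+\pi_mv),\qquad|\iota(y_{j+1}-y_{j+1}^*)-G^mv|\le1.\]
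For each $a'$ that occurs, choose a parameter attaining half of $w_j(a,a')$, and let $v(a')$ be its vector. By the second inequality, the sets $\{v:|G^m(v-v(a'))|\le1\}$ have bounded overlap. They lie in a fixed ball $Q$ and have volume comparable to $J^{-m}$. By \eqref{dist},
\[\sum_{a'}w_j(a,a')\le KJ^m\int_Q\Phi_m(\theta^*+\pi_mv)\,dv,\]
with $K$ and $Q$ independent of $m$. Theorem \ref{th_count} now gives \eqref{succ}, if $m$ was chosen large enough.

By \eqref{succ}, the chains $(a_0,\dots,a_n)$ have total weight $O(\beta^{mn})$. Put $\alpha_i=\inf_{\mathcal O}|\lambda_i|$ and $\Lambda_-=\prod\alpha_i^{\dim_\R\K_i}$. The point $a_n$ determines each $\lambda_i$, as a ratio, up to $O(\alpha_i^{-nm\ell})$. It therefore confines $\lambda$ to a set of measure $O(\Lambda_-^{-nm\ell})$. It follows that
\[\int_{\mathcal O}\ \sup_{\xi\in\Xi}\ \prod_{k<N}\phi(X_k^\ell)\,d\lambda=O\big((\beta\Lambda_-^{-\ell})^N\big).\]
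By the Borel--Cantelli lemma, the $N$-th root of the integrand has upper limit at most $\beta\Lambda_-^{-\ell}$ almost everywhere on $\mathcal O$. For any $\epsilon>0$, we can choose $\beta$ and $\mathcal O$ so that this is at most $1+\epsilon$ times \eqref{claim} throughout $\mathcal O$. Countably many such neighbourhoods cover the separated parameters. Exhaust the vectors $\xi$ by countably many sets $\Xi$, and let $\epsilon\to0$. The claim follows from Proposition \ref{prop_sep} and Fubini's theorem.

Almost every $(A,C)$ is observable and has simple eigenvalues, none of modulus $1$. Its free responses on $E^u$ have the form \eqref{modes}, with $c_i$ the image under $C$ of an eigenvector. Locally, the map from $A$ to its eigenvalues is a submersion. For fixed $A$, the map $C\mapsto c$ is linear and onto. So null sets of $(\lambda,c)$ pull back to null sets of $(A,C)$. Apply the claim to every nonempty set of unstable modes. Since $\alpha\le\Lambda(\lambda)\le\Lambda$ for each such set, we obtain \eqref{master}. Separation on $E^u$ follows by restricting the doubled pair to $s=0$.

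Finally, let $p=d$. By Fubini's theorem, there is an invertible $C$ such that $(A,C)$ is typical for almost every unstable $A$. A change of basis shows that $(CAC^{-1},I)$ is then typical.
\end{proof}

\begin{Lemma}\label{lem_sel}
Let $(A,C)$ be typical and let $\xi\in E^u$ be nonzero. Suppose that all blocks $X_k^\ell(\xi)$ lie in a compact set $B$ with $|B|\le K\Lambda^{-\ell}$. Let $B'\subset B$ be compact, with $|B'|\le\delta\Lambda^{-\ell}$ and $\alpha^{-\ell}\le\delta<1$. Then $\{k:X_k^\ell(\xi)\in B'\}$ has upper density at most $\log(K+1)/\log(1/\delta)$.
\end{Lemma}

\begin{proof}
Let $f$ be the upper density. Take $\phi$ equal to $1$ on $B'$, to $\delta$ on $B\setminus B'$, and to $0$ elsewhere. Then \eqref{master} gives $\delta^{1-f}\le(K+1)\delta$.
\end{proof}

\subsection{Round-off errors}

\begin{Theorem}\label{th_white}
For almost every $A\in\R^{d\times d}$ the following holds. Let $m(n)$ be any unbounded sequence in $\Z^d$ whose errors $e(n)=Am(n)-m(n+1)$ lie in a compact set $F$. Then $|F|\ge1$. If $|F|=1$, then for every $s$ and every continuous function $f$ on $F^s$,
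\[\lim_{N\to\infty}\frac1N\sum_{n<N}f\big(e(n),\dots,e(n+s-1)\big)=\int_{F^s}f.\]
In particular, this applies to every unbounded orbit of $m\mapsto\lfloor Am\rfloor$ in $\Z^d$, with $F=[0,1]^d$, and likewise to rounding to the nearest integers.
\end{Theorem}

\begin{proof}
If all eigenvalues have modulus less than $1$, there is no such sequence. So we may assume that $(A,I)$ is typical. By \eqref{split}, $m(n)=A^n\xi-w(n)$, with $\xi\ne0$ in $E^u$ and $w$ bounded. Thus
\[A^n\xi\equiv w(n)\pmod1,\qquad w(n+1)=Aw(n)+e(n).\]
Consider the linear map
\[\big(w(0),\dots,w(\ell-1)\big)\mapsto\big(e(0),\dots,e(\ell-2),\ \Pi_sw(0)+\Pi_uw(\ell-1)\big).\]
It splits into a stable and an unstable part, each block triangular after reordering. Its determinant has modulus $\Lambda^{\ell-1}$. Let $S\subset F^{\ell-1}$ be compact. The blocks whose first $\ell-1$ errors form a point of $S$ therefore lie in a compact set $B(S)$, increasing with $S$, such that
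\[|B(S)|\le K\Lambda^{-\ell}|S|.\]
Here $K$ does not depend on $\ell$ or $S$.

All blocks lie in $B=B(F^{\ell-1})$. If $|F|<1$, the indicator of $B$ violates \eqref{master} for large $\ell$. Suppose now that $|F|=1$, and fix $\epsilon>0$. Let $S$ be the set of strings in $F^{\ell-1}$ along which the sliding average of $f$ differs from $\int f$ by at least $\epsilon$. By the weak law of large numbers, $|S|\to0$ as $\ell\to\infty$. Apply Lemma \ref{lem_sel} with $B'=B(S)$ and $\delta=\max\{\alpha^{-\ell},K|S|\}$. The upper density of the blocks with errors in $S$ tends to $0$ as $\ell\to\infty$. So every limit point of the averages is within $\epsilon$ of $\int f$.
\end{proof}

\subsection{The threshold}

\begin{Theorem}\label{th_main}
Let $(A,C)$ be typical, as almost every pair with $A$ unstable is. For every alphabet $\mathcal U$ and every $T$, system \eqref{sys} is PLI$(T)$ if and only if
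\[\Lambda\rho_T<1.\]
If $\Lambda\rho_T\ge1$, there are pairs of unbounded trajectories, with $T$-persistently different inputs, whose outputs differ on a set of arbitrarily small upper density.
\end{Theorem}

\begin{proof}
\emph{Suppose that $\Lambda\rho_T<1$.} Choose $\ell$, a compact neighbourhood $B$ of $Y_\ell$, and $\delta>0$, such that
\[\sigma:=\max\{\alpha^{-\ell},\Lambda^\ell(|B|+\delta)\}<1.\]
Take two unbounded trajectories with $T$-persistently different inputs. Extend the inputs so that they differ at all negative times, and let $\xi,\xi'$ be given by \eqref{split}.

If $\xi\ne\xi'$, observability shows that the outputs eventually differ at least once in every $d$ consecutive instants. Let $\xi=\xi'$. By compactness, every limit point of the blocks $X_k^\ell(\xi)$ during which the outputs agree belongs to $Y_\ell$. So all but finitely many of these blocks lie in $B$. Apply \eqref{master} with $\phi=1$ on $B$ and $\phi=\delta$ elsewhere. The blocks outside $B$ have lower density at least $\log\sigma/\log\delta$. The outputs therefore differ with lower density at least $\log\sigma/(\ell\log\delta)>0$.

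\emph{Suppose that $\Lambda\rho_T\ge1$.} Fix $\epsilon\in(0,1)$. Below, $L$ is large, $o(\cdot)$ refers to $L\to\infty$, and $\pi_Lv=(CA^nv)_{n<L}$ for $v\in E^u$. Distances in $\R^p$ and $\T^p$ are taken in the maximum norm.

\emph{Step 1: leaving a margin.} Choose $\kappa>0$ with $2\,\#\mathcal U\,(8p\kappa)^\epsilon<1/\Lambda$. Choose $n_0$ so that the inputs on $[n-n_0,n+n_0]$ determine $C\bar x_n(u)$ up to $\kappa$. Consider the points $\theta\in(\T^p)^L$ such that, for some input $u$ and at least $\epsilon L$ instants $n$, a coordinate of $\theta_n+C\bar x_n(u)$ is at distance less than $3\kappa$ from $\Z$. They form an open set of measure at most
\[(\#\mathcal U)^{L+2n_0}\,2^L(8p\kappa)^{\epsilon L}=o(\rho_T^L).\]
Removing it from $Y_L$ leaves a compact set $Y'$ with $|Y'|\ge\rho_T^L/2$.

\emph{Step 2: most points can be steered near $Y'$.} By observability, some of the coordinates of $\pi_d$ form a linear coordinate system on $E^u$. Let $\mathcal L$ be its integer lattice and $Q$ its closed unit cube, and normalize volume so that $|Q|=1$. Let $\T_0\subset\T^{pL}$ be the subtorus on which these coordinates vanish. Then $\pi_L\mathcal L\subset\T_0$.

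The function
\[\theta\mapsto\Lambda^L\,\big|\{v\in Q:\theta+\pi_Lv\in Y'\}\big|\]
has mean at least $(\Lambda\rho_T)^L/2$. Its maximum is at most $(\Lambda\rho_T)^Le^{o(L)}$. To see this, apply Theorem \ref{th_count} on $E^u$ to the indicator of $Y_\ell$, and let $\ell$ grow. Hence $Y'-\pi_LQ$ has measure $e^{-o(L)}$. By (F2), all of $(\T^p)^L$ but a set of measure $o(1)$ is within Hamming distance $\epsilon L-d$ of it. The coordinates that define $\T_0$ involve only the first $d$ instants. So, for $\theta\in\T_0$ outside a set of relative measure $o(1)$, there is $v\in Q$ such that $\theta+\pi_Lv$ agrees with a point of $Y'$ at all but $\epsilon L$ instants.

Partition $\T_0$ into boxes $S$ of side at most $\kappa/2$. Call a box \emph{good} if it contains such a $\theta$, and let $v_S$ be the corresponding $v$. For the other boxes put $v_S=0$. These have total measure $o(1)$.

\emph{Step 3: one free response.} Start from a large $m_0\in\mathcal L$. Let $S_j$ be the box containing $\pi_Lm_j$, and choose $m_{j+1}\in\mathcal L$ with
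\[A^L(m_j+v_{S_j})-m_{j+1}\in Q.\]
The limit $\xi=\lim A^{-jL}m_j$ exists, and
\[A^{jL}\xi=m_j+v_{S_j}+A^{-L}w_j,\qquad|w_j|\le K_0,\]
with $K_0$ independent of $L$ and $m_0$. In particular $\xi\ne0$. The block $X_j^L(\xi)$ lies in $B_{S_j}$, where
\[B_S=\overline S+\pi_L\{v_S+A^{-L}w:w\in E^u,\ |w|\le K_0\}.\]
The map $(\theta,v)\mapsto\theta+\pi_Lv$ on $\T_0\times E^u$ has Jacobian $1$. So $|B_S|\le K\Lambda^{-L}|S|$, with $|S|$ measured in $\T_0$ and $K$ independent of $L$. Apply Lemma \ref{lem_sel}, with $B$ the union of all the $B_S$ and $B'$ the union over the boxes that are not good. For large $L$, the indices $j$ for which $S_j$ is not good have upper density at most $\epsilon$. For every other $j$, the block $X_j^L(\xi)$ is within $\kappa$ of a point $\theta^j\in Y'$ at all but $\epsilon L+O(1)$ instants.

\emph{Step 4: the inputs.} On a block with $S_j$ good, use the first $L$ symbols of two inputs that witness $\theta^j\in Y_L$. On the other blocks, and at negative times, use symbols that always differ. Make the symbols differ also at the first instant of each block. The resulting inputs $u,u'$ are $T$-persistently different, and the trajectories $A^n\xi+\bar x_n(u)$ and $A^n\xi+\bar x_n(u')$ are unbounded.

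On a block with $S_j$ good, their images under $C$ are within $2\kappa$ of the two points of Definition \ref{def_rho}, up to a common integer translation, at all but $\epsilon L+O(1)$ instants. By Step 1, those two points lie in a common cell, at distance at least $3\kappa$ from its boundary, at all but $2\epsilon L$ instants. So for large $L$ the outputs differ on a set of upper density at most $5\epsilon$.
\end{proof}

\section{Examples}

We return to the scalar systems of \cite{DMB}:
\[x(n+1)=ax(n)+u(n),\qquad y(n)=\lfloor x(n)\rfloor,\qquad\mathcal U=\{0,b\},\]
with $a>1$ and $b>0$. Here $\Lambda=a$. For $T=1$ the input difference is $v(n)=\pm b$, and the difference of the bounded solutions is
\[z(n)=-\sum_{k\ge0}v(n+k)a^{-k-1}.\]
Alternating signs give $|z(n)|=b/(a+1)$. Hence
\[\rho_1\ge\rho:=\max\Big\{0,\ 1-\frac b{a+1}\Big\}.\]
Equality holds whenever the condition $|z(n)|\le1$ on $[0,N)$ forces the signs to alternate, apart from the last two. Indeed, only two input patterns then remain, and each confines $\theta_n$ to an arc of length $\rho+O(a^{n-N})$. Note that $a\rho<1$ if and only if $b>a-1/a$.

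\begin{Example}
For almost every $a\ge3$ and every $b>0$, the system is PLI$(1)$ if and only if $b>a-1/a$.
\end{Example}

\begin{proof}
If $b\le a-1/a$, then $a\rho_1\ge1$. If $b>a-1/a$ and $v(n+1)=v(n)$, then
\[|z(n)|\ge\frac ba\Big(1+\frac1a-\frac1{a(a-1)}\Big)>1,\]
because $a\ge3$. So the signs alternate and $\rho_1=\rho$. Apply Theorem \ref{th_main}.
\end{proof}

\begin{Example}
For almost every $a>1$ and every $b>a+1/a$, an unbounded output determines the whole input.
\end{Example}

\begin{proof}
Suppose that two unbounded trajectories have the same output, and that their inputs differ at some instant. At the next instant the states are more than $b-a>1/a$ apart. The inputs must then differ again, or the distance would exceed $1$. So they differ at all later times.

Since $b>a$, the condition $|z|\le1$ gives $z(n+1)$ the sign of $v(n)$, and $v(n+1)$ the opposite sign. Thus $\rho_1=\rho<1/a$, and Theorem \ref{th_main} gives a contradiction.
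\end{proof}

By contrast, for transcendental $a$, inversion with bounded delay requires $b\ge a+1$ \cite{DMB}. So for almost every $a>1$ and $a+1/a<b<a+1$, the input can be recovered from any unbounded output, although the system is not uniformly left invertible.

\section{Conclusions}

For almost every unstable system, in any dimension, an unbounded free response has a limited ability to follow patterns modulo $1$, and the limit is set by the Mahler measure $\Lambda$. This gives the exact criterion $\Lambda\rho_T<1$ for persistent left invertibility. Rounding uses up all of this ability, which is why its errors are white along every unbounded orbit.

The results do not cover bounded trajectories, and they do not exhibit a specific typical matrix. Above the threshold we obtain outputs that agree on a fraction of the instants arbitrarily close to $1$. We have not proved that they can be made to agree at all instants.

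\section{Notations}

\begin{enumerate}
\item $E^s,E^u$: stable and unstable subspaces of $A$;
\item $\Lambda,\alpha$: product and minimum of the moduli of the unstable eigenvalues;
\item $\bar x_n(u)$: bounded solution with input $u$;
\item PLI$(T)$: Definition \ref{def_pli};
\item $Y_N,\rho_T$: ambiguous shifts and their rate, Definition \ref{def_rho};
\item $(G,P),\pi_N$: an expanding pair and its first $N$ outputs, Section 3;
\item $J,J_N(W),Q_W$: Jacobians and unit cube, Section 4.1;
\item $\phi,\Phi_N$: a weight and its $N$-fold product, Section 4.2;
\item $X_k^\ell(\xi)$: block of the free response modulo $1$, Section 4.3.
\end{enumerate}

\end{document}
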